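\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Inverse Problems for Tropical Eigenvalues and Exact Description of Pareto Frontiers in Tropical Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\maketitle

\begin{abstract}
A tropical optimization problem is considered in which $r$ functions of the form $\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus c$ in $n$ unknowns are minimized simultaneously. Known solutions express the optimum through the data. We strengthen them by determining which optima can occur. For $r=2$, a set is the Pareto frontier of such a problem if and only if it is defined by monomial inequalities of degree at most $n+1$, and data that produce a prescribed frontier are given in closed form over a general idempotent semifield. In the max-plus case, the largest number of segments in a frontier is exactly $\varphi(2)+\cdots+\varphi(n+1)$, where $\varphi$ is Euler's function. For all $n$ and $r\geq2$, the largest number of facets lies between $\frac14\binom{n+1}{r}$ and $\binom{n+1}{r}$. For fixed $r\geq3$, the number of unknowns needed to produce every frontier of degree $d$ is of order $d^{r/2}$. An application to project scheduling and a numerical example are included.
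\end{abstract}

\section{Introduction}

Tropical (idempotent) mathematics studies algebraic systems with idempotent addition, and has been connected with optimization since the early works of Cuninghame-Green \cite{CG} and Vorob'ev \cite{Vorobjev}. One of its first results says that the minimum of $\bm{x}^{-}\bm{A}\bm{x}$, where $\bm{x}^{-}$ is the multiplicative conjugate transpose of $\bm{x}$, is the spectral radius of the matrix $\bm{A}$ \cite{CG,ES}. Krivulin \cite{K15} extended this result to the problem
\begin{equation}
\text{minimize}\quad
\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus c,
\label{P-one}
\end{equation}
for which he found the minimum and all minimizers in closed form.

Later work has taken two directions. In the first, the solution is kept explicit. Linear and box constraints were added in \cite{K17}, and problems with two criteria were solved in \cite{K20a,K20b,K21,K22}, where the minimum is replaced by a curve, the Pareto frontier. In the second, general two-sided constraints are admitted, and the optimum is found by iterative methods based on mean-payoff games. This was done by Parsons, Sergeev and Wang \cite{PSW}, and two pseudolinear criteria were recently considered by Hassan, Aminu and Muhammad \cite{HAM}.

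The explicit solutions represent the optimum by sums over products of matrices, and so give a necessary condition on its form. The terms of these sums depend on common data. It is therefore not clear how many terms can be essential at the same time, or whether the optimum obeys further restrictions.

In this paper, we answer both questions completely for two criteria. Our main result, Theorem~\ref{T-main}, turns the necessary condition into a necessary and sufficient one. In the max-plus case it says that the frontiers of problems with $n$ unknowns are exactly the bounded convex polygonal lines with slopes $-a/b$, where $a$ and $b$ are positive integers and $a+b\leq n+1$. As a consequence, we find all the ways in which the minimum in \eqref{P-one} can depend on a parameter that enters the data linearly. We then determine the largest size of a frontier exactly for two criteria, and up to a factor of $4$ for any numbers of criteria and unknowns. Finally, we show that the necessary condition ceases to be sufficient for three or more criteria, and find the order of the number of unknowns then required.

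The closest earlier results are those in \cite{K20a,K21,K22}, which pass from the data to the frontier. We are not aware of earlier work on the converse passage, although Sergeev \cite{Sergeev} solved a different inverse problem for the two-sided eigenproblem. Theorem~\ref{T-main} was suggested by the determinantal representations of plane curves due to Helton and Vinnikov \cite{HV} and, especially, by the theorem of Kenyon and Okounkov \cite{KO} that every Harnack curve is the spectral curve of a dimer model. Our proof is elementary and uses neither result. The construction for three or more criteria in Theorem~\ref{T-many} adapts an idea of Boralevi et al \cite{BDDHP}.

Section~\ref{S-prelim} fixes the notation. Section~\ref{S-ineq} examines the inequalities on which the proofs rest. In Section~\ref{S-known}, we recall the solution to \eqref{P-one} and derive the necessary condition. The new results, with an application and an example, are in Section~\ref{S-new}.

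\section{Preliminary definitions and results}
\label{S-prelim}

We use the notation of \cite{K15}. A detailed account of the theory is given in \cite{Butkovic}.

\subsection{Idempotent semifield}

Let $\langle\mathbb{X},\mathbb{0},\mathbb{1},\oplus,\otimes\rangle$ be a commutative semifield with more than two elements, in which $x\oplus x=x$ for all $x$. The order defined by writing $x\leq y$ when $x\oplus y=y$ is assumed to be linear, and $\min$ refers to this order. We also assume that roots of all orders exist, so that nonzero elements have rational powers. The sign $\otimes$ is omitted.

The main example is $\mathbb{R}_{\max,+}=\langle\mathbb{R}\cup\{-\infty\},-\infty,0,\max,+\rangle$. When an argument is restricted to this semifield, we write it in ordinary notation.

\subsection{Matrix algebra}

Sums and products of matrices are formed with $\oplus$ and $\otimes$, and inequalities are read entry-wise. The zero and identity matrices are $\bm{0}$ and $\bm{I}$. For a matrix $\bm{A}=(a_{ij})$ of order $n$, we put $\tr\bm{A}=a_{11}\oplus\cdots\oplus a_{nn}$ and
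$$
\Tr(\bm{A})=\bigoplus_{m=1}^{n}\tr\bm{A}^{m},
\qquad
\lambda(\bm{A})=\bigoplus_{m=1}^{n}(\tr\bm{A}^{m})^{1/m},
\qquad
\bm{A}^{\ast}=\bigoplus_{m=0}^{n-1}\bm{A}^{m}.
$$
The scalar $\lambda(\bm{A})$ is the spectral radius. The conditions $\Tr(\bm{A})\leq\mathbb{1}$ and $\lambda(\bm{A})\leq\mathbb{1}$ are equivalent.

A vector without zero elements is regular. For a column vector $\bm{x}$, the row vector $\bm{x}^{-}$ is obtained by transposing $\bm{x}$ and inverting its nonzero elements. We allow $\bm{x}=\bm{0}$ here. For regular $\bm{x}$, the inequalities $\bm{x}^{-}\bm{y}\leq\theta$ and $\bm{y}\leq\theta\bm{x}$ are equivalent.

For a vector $\bm{k}=(k_{1},\ldots,k_{r})$ of nonnegative integers, we write $|\bm{k}|=k_{1}+\cdots+k_{r}$ and $\bm{\theta}^{\bm{k}}=\theta_{1}^{k_{1}}\cdots\theta_{r}^{k_{r}}$. The vector $\bm{k}$ is primitive if the greatest common divisor of its elements is $1$. The integer unit vectors are $\bm{e}_{1},\ldots,\bm{e}_{r}$.

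Let $\bm{C}_{1},\ldots,\bm{C}_{r}$ be matrices of order $N$. We regard $(\bm{C}_{l})_{ij}$ as the weight of an arc from node $i$ to node $j$ with label $l$. The weight $w(\gamma)$ of a walk $\gamma$ is the product of the weights of its arcs. Its type $\bm{k}(\gamma)$ is the vector whose $l$th element counts the arcs with label $l$. A cycle is a closed walk that repeats no node, and is identified with its set of labelled arcs.

\section{Solution to auxiliary inequalities}
\label{S-ineq}

We start with a known result on linear inequalities.

\begin{theorem}[\cite{K15b}]
\label{T-ineq}
The inequality $\bm{A}\bm{x}\oplus\bm{b}\leq\bm{x}$ has a regular solution if and only if $\Tr(\bm{A})\leq\mathbb{1}$. In this case, its regular solutions are the vectors $\bm{x}=\bm{A}^{\ast}\bm{u}$ with regular $\bm{u}\geq\bm{b}$.
\end{theorem}

The existence condition will be used in the following standard form.

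\begin{lemma}
\label{L-cycles}
Let $\bm{\theta}\in\mathbb{X}^{r}$ be regular. The inequality $(\bigoplus_{l}\theta_{l}^{-1}\bm{C}_{l})\bm{y}\leq\bm{y}$ has a regular solution if and only if
\begin{equation}
\bm{\theta}^{\bm{k}(\gamma)}\geq w(\gamma)
\label{I-cycle}
\end{equation}
for every cycle $\gamma$. In this case, \eqref{I-cycle} holds for every closed walk.
\end{lemma}
\begin{proof}
The expansion of $\Tr(\bigoplus_{l}\theta_{l}^{-1}\bm{C}_{l})$ is the sum of the terms $w(\gamma)(\bm{\theta}^{\bm{k}(\gamma)})^{-1}$ over all closed walks of length at most $N$. Every closed walk splits into cycles, and its term is the product of their terms. It remains to apply Theorem~\ref{T-ineq}.
\end{proof}

We now turn to an inequality in ordinary arithmetic. Fix an integer $N\geq2$ and, for real $z$ and rational $\omega$, define
$$
J(z,\omega)=\sum_{m=0}^{N-1}\lfloor z-m\omega\rfloor.
$$
As a function of $z$, this sum is nondecreasing, right-continuous and unbounded in both directions. Its jumps occur exactly at the points congruent modulo $1$ to one of $0,\omega,\ldots,(N-1)\omega$. For each integer $i$, the inequality
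$$
J(z,\omega)\geq i
$$
thus has a least solution $z$, which is rational and is denoted by $\xi_{i}(\omega)$. Since $J(z+1,\omega)=J(z,\omega)+N$, we have
\begin{equation}
\xi_{i+N}(\omega)=\xi_{i}(\omega)+1.
\label{E-period}
\end{equation}

The numbers $\xi_{i}(\omega)$ list, in nondecreasing order, the points that appear in the three-distance theorem \cite{Sos}. The next property is the key to our construction.

\begin{lemma}
\label{L-sign}
Let $\eta=b/d$ be a fraction in lowest terms with $0<b<d\leq N$. Then there exist indices $i_{0},\ldots,i_{d}\in\{1,\ldots,N\}$ with $i_{d}=i_{0}$, and numbers $\delta_{1},\ldots,\delta_{d}\in\{0,1\}$ with sum $b$, such that each expression
\begin{equation}
\omega-\delta_{m}+\xi_{i_{m-1}}(\omega)-\xi_{i_{m}}(\omega),
\qquad m=1,\ldots,d,
\label{E-sign}
\end{equation}
is nonpositive for $\omega\leq\eta$ and nonnegative for $\omega\geq\eta$.
\end{lemma}
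\begin{proof}
For $\omega\leq\omega'$, a term-by-term comparison gives
$$
J(z,\omega')\leq J(z,\omega)\leq J(z+(N-1)(\omega'-\omega),\omega').
$$
Hence $\xi_{i}(\omega)$ is nondecreasing in $\omega$, whereas $\xi_{i}(\omega)-(N-1)\omega$ is nonincreasing. Furthermore, cancellation of common terms yields
$$
\Delta(z,\omega):=J(z+\omega,\omega)-J(z,\omega)
=\lfloor z+\omega\rfloor-\lfloor z-(N-1)\omega\rfloor.
$$

Let $z_{0}$ be an integer multiple of $\eta$, and put $i=J(z_{0},\eta)$ and $j=J(z_{0}+\eta,\eta)$. Since $d\leq N$, every integer multiple of $\eta$ is a jump point of $J(\cdot,\eta)$. Therefore
$$
\xi_{i}(\eta)=z_{0},
\qquad
\xi_{j}(\eta)=z_{0}+\eta,
\qquad
\Delta(z_{0},\eta)=j-i.
$$

Suppose that $\omega\geq\eta$ and take $z=\xi_{i}(\omega)$. By the two monotonicity properties,
$$
z+\omega\geq z_{0}+\eta,
\qquad
z-(N-1)\omega\leq z_{0}-(N-1)\eta.
$$
Thus $\Delta(z,\omega)\geq j-i$. As $J(z,\omega)\geq i$, we obtain $J(z+\omega,\omega)\geq j$, which means that $\omega+\xi_{i}(\omega)-\xi_{j}(\omega)\geq0$.

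Suppose that $\omega\leq\eta$ and take $z=\xi_{j}(\omega)-\omega$. In this case,
$$
z+\omega\leq z_{0}+\eta,
\qquad
z-(N-1)\omega=\xi_{j}(\omega)-N\omega\geq z_{0}-(N-1)\eta.
$$
Thus $\Delta(z,\omega)\leq j-i$. As $J(z+\omega,\omega)\geq j$, we obtain $J(z,\omega)\geq i$, which means that $\omega+\xi_{i}(\omega)-\xi_{j}(\omega)\leq0$.

Finally, for $m=0,\ldots,d$, write $J(m\eta,\eta)=i_{m}+Nv_{m}$ with integers $1\leq i_{m}\leq N$ and $v_{m}$, and put $\delta_{m}=v_{m}-v_{m-1}$. Since $0<\eta<1$, each step increases $J(m\eta,\eta)$ by an amount between $0$ and $N$, and so $\delta_{m}\in\{0,1\}$. The equality $J(d\eta,\eta)=J(0,\eta)+Nb$ shows that $i_{d}=i_{0}$ and $\delta_{1}+\cdots+\delta_{d}=b$. By \eqref{E-period}, expression \eqref{E-sign} equals $\omega+\xi_{i}(\omega)-\xi_{j}(\omega)$ for the choice $z_{0}=(m-1)\eta$, and hence has the required signs.
\end{proof}

\section{Extremal properties of eigenvalues and optimization problems}
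\label{S-known}

Our point of departure is the following solution to problem \eqref{P-one}.

\begin{theorem}[\cite{K15}]
\label{T-source}
Let $\bm{A}$ be a matrix of order $n$ with $\lambda(\bm{A})>\mathbb{0}$, and let $\bm{q}$ be regular. The minimum in \eqref{P-one} over regular vectors is
$$
\mu=\lambda(\bm{A})\oplus\bigoplus_{m=1}^{n}(\bm{q}^{-}\bm{A}^{m-1}\bm{p})^{1/(m+1)}\oplus c.
$$
The minimizers are the vectors $\bm{x}=(\mu^{-1}\bm{A})^{\ast}\bm{u}$, where $\bm{u}$ is regular and $\mu^{-1}\bm{p}\leq\bm{u}\leq\mu(\bm{q}^{-}(\mu^{-1}\bm{A})^{\ast})^{-}$.
\end{theorem}

To treat this problem and its later extensions together, we take $r$ criteria
$$
f_{l}(\bm{x})=\bm{x}^{-}\bm{A}_{l}\bm{x}\oplus\bm{x}^{-}\bm{p}_{l}\oplus\bm{q}_{l}^{-}\bm{x}\oplus c_{l},
\qquad l=1,\ldots,r,
$$
and seek regular vectors $\bm{x}\in\mathbb{X}^{n}$, where $n\geq1$, that solve the problem
\begin{equation}
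\begin{aligned}
&\text{minimize}&&\bm{f}(\bm{x})=(f_{1}(\bm{x}),\ldots,f_{r}(\bm{x})),
\\
&\text{subject to}&&\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x},\qquad\bm{h}^{-}\bm{x}\leq\mathbb{1}.
\end{aligned}
\label{P-many}
\end{equation}
The problem is unconstrained if $\bm{B}$, $\bm{g}$ and $\bm{h}$ are zero. We put $N=n+1$ and
$$
\widehat{\bm{A}}_{l}=\begin{pmatrix}\bm{A}_{l}&\bm{p}_{l}\\\bm{q}_{l}^{-}&c_{l}\end{pmatrix},
\qquad
\widehat{\bm{B}}=\begin{pmatrix}\bm{B}&\bm{g}\\\bm{h}^{-}&\mathbb{0}\end{pmatrix},
\qquad
\bm{C}_{l}=\widehat{\bm{A}}_{l}\widehat{\bm{B}}^{\ast}.
$$
Any $r$ matrices of order $N$ can serve as the matrices $\widehat{\bm{A}}_{l}=\bm{C}_{l}$ of an unconstrained problem.

We call the problem \emph{admissible} if $\Tr(\widehat{\bm{B}})\leq\mathbb{1}$ and $\lambda(\bm{C}_{l})>\mathbb{0}$ for all $l$. The first condition makes the constraints consistent. The second bounds the criteria away from $\mathbb{0}$, and follows from the assumption $\lambda(\bm{A}_{l})>\mathbb{0}$ made in Theorem~\ref{T-source}. A regular vector $\bm{\theta}\in\mathbb{X}^{r}$ is \emph{attainable} if $\bm{f}(\bm{x})\leq\bm{\theta}$ for some feasible $\bm{x}$. The minimal attainable vectors form the \emph{Pareto frontier}.

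Next, we define a class of sets without reference to any problem. Given an integer $d\geq1$ and scalars $t_{\bm{k}}$ such that $t_{\bm{e}_{1}},\ldots,t_{\bm{e}_{r}}>\mathbb{0}$, let
\begin{equation}
U=\{\text{regular }\bm{\theta}\in\mathbb{X}^{r}\mid\bm{\theta}^{\bm{k}}\geq t_{\bm{k}}\text{ for }1\leq|\bm{k}|\leq d\}.
\label{E-U}
\end{equation}
The set of minimal elements of $U$ is called a \emph{frontier of degree at most $d$}.

The frontier determines $U$. Indeed, take $\bm{\theta}\in U$ and lower $\theta_{1},\ldots,\theta_{r}$ in turn to the least values allowed by the inequalities. These values are nonzero. At the end, every coordinate occurs in an inequality that holds as an equality, and so the resulting vector is minimal. Thus $U$ consists of the vectors that lie above some point of the frontier.

The next lemma is a routine use of the parametrization method of \cite{K15,K17,K21}. We claim no novelty for it, and give the proof for completeness.

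\begin{lemma}
\label{L-direct}
In an admissible problem \eqref{P-many}, a regular vector $\bm{\theta}$ is attainable if and only if \eqref{I-cycle} holds for all cycles of $\bm{C}_{1},\ldots,\bm{C}_{r}$. In particular, the Pareto frontier has degree at most $n+1$. The solutions corresponding to a point $\bm{\theta}$ of the frontier are $\bm{x}=\bm{D}^{\ast}\bm{u}$, where $\bm{D}=\bm{B}\oplus\bigoplus_{l}\theta_{l}^{-1}\bm{A}_{l}$ and $\bm{u}$ is any regular vector with
$$
\bm{u}\geq\bm{g}\oplus\bigoplus_{l}\theta_{l}^{-1}\bm{p}_{l},
\qquad
\Bigl(\bm{h}^{-}\oplus\bigoplus_{l}\theta_{l}^{-1}\bm{q}_{l}^{-}\Bigr)\bm{D}^{\ast}\bm{u}\leq\mathbb{1}.
$$
\end{lemma}
\begin{proof}
Append the element $\mathbb{1}$ to $\bm{x}$ to form a vector $\bm{y}$. Then $f_{l}(\bm{x})=\bm{y}^{-}\widehat{\bm{A}}_{l}\bm{y}$, and the constraints become $\widehat{\bm{B}}\bm{y}\leq\bm{y}$. Neither is affected by scaling $\bm{y}$. With $\bm{H}=\bigoplus_{l}\theta_{l}^{-1}\widehat{\bm{A}}_{l}$, the vector $\bm{\theta}$ is thus attainable exactly when some regular $\bm{y}$ satisfies $\bm{H}\bm{y}\leq\bm{y}$ and $\widehat{\bm{B}}\bm{y}\leq\bm{y}$.

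For such a vector, $\widehat{\bm{B}}^{\ast}\bm{y}=\bm{y}$ and hence $\bm{H}\widehat{\bm{B}}^{\ast}\bm{y}\leq\bm{y}$. Conversely, let $\bm{H}\widehat{\bm{B}}^{\ast}\bm{z}\leq\bm{z}$ with regular $\bm{z}$, and put $\bm{y}=\widehat{\bm{B}}^{\ast}\bm{z}$. Then $\bm{H}\bm{y}\leq\bm{z}\leq\bm{y}$, and $\widehat{\bm{B}}\bm{y}\leq\bm{y}$ by Theorem~\ref{T-ineq}. Lemma~\ref{L-cycles} now gives the first claim. Cycles have at most $N$ arcs, and their inequalities imply $\theta_{l}\geq\lambda(\bm{C}_{l})>\mathbb{0}$. The attainable set therefore has the form \eqref{E-U} with $d=N$.

Finally, an attainable $\bm{\theta}$ satisfies $\theta_{l}\geq c_{l}$. The constraints, together with $\bm{f}(\bm{x})\leq\bm{\theta}$, then reduce to
$$
\bm{D}\bm{x}\oplus\bm{g}\oplus\bigoplus_{l}\theta_{l}^{-1}\bm{p}_{l}\leq\bm{x},
\qquad
\Bigl(\bm{h}^{-}\oplus\bigoplus_{l}\theta_{l}^{-1}\bm{q}_{l}^{-}\Bigr)\bm{x}\leq\mathbb{1}.
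$$
We solve the first inequality by Theorem~\ref{T-ineq} and substitute into the second.
\end{proof}

For one criterion and no constraints, the lemma is Theorem~\ref{T-source}. The three parts of $\mu$ account for the cycles that avoid node $N$, those that pass through $N$ and other nodes, and the loop at $N$.

In $\mathbb{R}_{\max,+}$, the attainable set is a convex polyhedron. This depends on the form of the constraints. The criteria $|x_{1}|$ and $|x_{2}|$, under the two-sided constraint $\max(x_{1},x_{2})\geq1$, attain $(1,0)$ and $(0,1)$ but not the midpoint. The convexity asserted in \cite{HAM} thus fails for general two-sided constraints, and we do not consider them further.

\section{Optimization problems with prescribed frontiers}
\label{S-new}

We now ask which frontiers are produced by problem \eqref{P-many}, and how large they can be.

\subsection{Problem with two criteria}

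\subsubsection{Solution to inverse problem}

The next result shows that the bound on the degree is the only restriction on a frontier.

\begin{theorem}
\label{T-main}
For any $n\geq1$ and any set $\Gamma\subset\mathbb{X}^{2}$, the following statements are equivalent:
\begin{enumerate}
\item $\Gamma$ is the Pareto frontier of an admissible problem \eqref{P-many} with $n$ unknowns.
\item $\Gamma$ is a frontier of degree at most $n+1$.
\item $\Gamma$ is the Pareto frontier of an unconstrained problem \eqref{P-many} with $n$ unknowns, in which $\widehat{\bm{A}}_{1}$ and $\widehat{\bm{A}}_{2}$ have no zero entries.
\end{enumerate}
The matrices in the last statement can be obtained by formula \eqref{E-matrices} below.
\end{theorem}
\begin{proof}
The third statement implies the first, and the first implies the second by Lemma~\ref{L-direct}. It remains to take a set $U$ of the form \eqref{E-U} with $r=2$ and $d=N$, and to construct matrices whose attainable set is $U$.

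First, we parametrize the boundary of $U$. With $s=\theta_{1}\theta_{2}^{-1}$, the inequality $\bm{\theta}^{\bm{k}}\geq t_{\bm{k}}$ becomes $\theta_{1}^{|\bm{k}|}\geq t_{\bm{k}}s^{k_{2}}$. Hence $\bm{\theta}\in U$ if and only if
\begin{equation}
\theta_{1}\geq\Lambda(s),
\qquad
\Lambda(s)=\bigoplus_{1\leq|\bm{k}|\leq N}t_{\bm{k}}^{1/|\bm{k}|}s^{k_{2}/|\bm{k}|}.
\label{E-Lambda}
\end{equation}

The exponents in $\Lambda$ lie in $[0,1]$ and have denominators at most $N$, and both $0$ and $1$ occur with nonzero coefficients. Two nonzero monomials with distinct exponents agree at exactly one point, beyond which the one with the larger exponent is greater. Therefore, there are terms $\beta_{u}s^{\omega_{u}}$ of $\Lambda$ and nonzero points $s_{u}$, with
$$
0=\omega_{0}<\omega_{1}<\cdots<\omega_{K}=1,
\qquad
s_{1}<\cdots<s_{K},
$$
such that $\Lambda(s)=\beta_{u}s^{\omega_{u}}$ for $s_{u}\leq s\leq s_{u+1}$. The lower bound on $s$ is absent for $u=0$, and the upper bound for $u=K$. In particular, $\Lambda(s)=\bigoplus_{u=0}^{K}\beta_{u}s^{\omega_{u}}$. We write
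$$
\rho_{1}(s)=\Lambda(s),
\qquad
\rho_{2}(s)=s^{-1}\Lambda(s),
\qquad
\bm{\rho}(s)=(\rho_{1}(s),\rho_{2}(s)).
$$

Next, we define regular vectors $\bm{y}(s)\in\mathbb{X}^{N}$ for $s_{1}\leq s\leq s_{K}$. Starting from $y_{i}(s_{1})=\mathbb{1}$, we set, for $u=1,\ldots,K-1$ in turn,
$$
y_{i}(s)=(ss_{u}^{-1})^{\xi_{i}(\omega_{u})}y_{i}(s_{u}),
\qquad
s_{u}\leq s\leq s_{u+1}.
$$
The matrices are given, for $l=1,2$ and $i,j=1,\ldots,N$, by
\begin{equation}
(\widehat{\bm{A}}_{l})_{ij}=\min_{1\leq v\leq K}G_{lij}(s_{v}),
\qquad
G_{lij}(s)=\rho_{l}(s)y_{i}(s)y_{j}(s)^{-1}.
\label{E-matrices}
\end{equation}
All these entries are nonzero. For $1\leq v<K$, the function $G_{lij}$ is a monomial on the interval from $s_{v}$ to $s_{v+1}$, with exponent
\begin{equation}
\omega_{v}-(l-1)+\xi_{i}(\omega_{v})-\xi_{j}(\omega_{v}).
\label{E-exponent}
\end{equation}

We verify that every vector in $U$ is attainable. Monomials are monotone, and so $(\widehat{\bm{A}}_{l})_{ij}\leq G_{lij}(s)$ whenever $s_{1}\leq s\leq s_{K}$. For these $s$, we obtain $\bm{y}(s)^{-}\widehat{\bm{A}}_{l}\bm{y}(s)\leq\rho_{l}(s)$, and thus $\bm{\rho}(s)$ is attainable. If $s<s_{1}$, then $\bm{\rho}(s)=(\beta_{0},\beta_{0}s^{-1})\geq\bm{\rho}(s_{1})$. If $s>s_{K}$, then $\bm{\rho}(s)=(\beta_{K}s,\beta_{K})\geq\bm{\rho}(s_{K})$. Hence $\bm{\rho}(s)$ is attainable for all $s$. By \eqref{E-Lambda}, each $\bm{\theta}\in U$ satisfies $\bm{\theta}\geq\bm{\rho}(\theta_{1}\theta_{2}^{-1})$, and so is attainable too.

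Conversely, let $\bm{\theta}$ be attainable and $s=\theta_{1}\theta_{2}^{-1}$. We have to show that
\begin{equation}
\theta_{1}\geq\beta_{u}s^{\omega_{u}},
\qquad u=0,\ldots,K.
\label{I-goal}
\end{equation}
The diagonal entries of $\widehat{\bm{A}}_{1}$ and $\widehat{\bm{A}}_{2}$ equal $\beta_{0}$ and $\beta_{K}$, respectively. The loops therefore give $\theta_{1}\geq\beta_{0}$ and $\theta_{2}\geq\beta_{K}$, which is \eqref{I-goal} for $u=0$ and $u=K$.

For $0<u<K$, write $\omega_{u}=b/d$ in lowest terms and apply Lemma~\ref{L-sign} with $\eta=\omega_{u}$. Consider the closed walk $i_{0},\ldots,i_{d}$ whose $m$th arc has label $1+\delta_{m}$. Its type is $(d-b,b)$. Take any of its arcs, say from $i$ to $j$ with label $l$. By the lemma, exponent \eqref{E-exponent} is nonpositive for $v\leq u$ and nonnegative for $v\geq u$. Thus $G_{lij}$ does not increase up to $s_{u}$ and does not decrease afterwards, which gives
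$$
(\widehat{\bm{A}}_{l})_{ij}=\rho_{l}(s_{u})y_{i}(s_{u})y_{j}(s_{u})^{-1}.
$$
When these entries are multiplied along the walk, the elements of $\bm{y}(s_{u})$ cancel. Lemmas~\ref{L-cycles} and~\ref{L-direct} now yield
$$
\theta_{1}^{d}s^{-b}
=\theta_{1}^{d-b}\theta_{2}^{b}
\geq\rho_{1}(s_{u})^{d-b}\rho_{2}(s_{u})^{b}
=\Lambda(s_{u})^{d}s_{u}^{-b}
=\beta_{u}^{d}.
$$
Taking the root of order $d$, we obtain \eqref{I-goal}, and hence $\bm{\theta}\in U$.
\end{proof}

The theorem has a direct bearing on problem \eqref{P-one}. Let its data depend linearly on a parameter $s>\mathbb{0}$, so that the objective function is $f_{1}\oplus sf_{2}$. The minimum is then $\mu(s)=\lambda(\widehat{\bm{A}}_{1}\oplus s\widehat{\bm{A}}_{2})$. Denote by $F_{N}$ the Farey sequence of order $N$, that is, the set of fractions in $[0,1]$ with denominators at most $N$.

\begin{corollary}
A function of $s>\mathbb{0}$ equals $\lambda(\bm{P}\oplus s\bm{Q})$ for some matrices $\bm{P}$ and $\bm{Q}$ of order $N\geq2$ with nonzero spectral radii if and only if it has the form
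$$
\bigoplus_{\omega\in F_{N}}\alpha_{\omega}s^{\omega},
\qquad
\alpha_{0},\alpha_{1}>\mathbb{0}.
$$
\end{corollary}
\begin{proof}
The functions of this form are exactly the functions $\Lambda$ in \eqref{E-Lambda}. The unconstrained problem with matrices $\bm{P}$ and $\bm{Q}$ attains $\bm{\theta}$ if and only if $\theta_{1}\geq\lambda(\bm{P}\oplus s\bm{Q})$, where $s=\theta_{1}\theta_{2}^{-1}$. Its attainable set is thus $U$ precisely when $\lambda(\bm{P}\oplus s\bm{Q})=\Lambda(s)$ for all $s$. The claim now follows from Theorem~\ref{T-main}.
\end{proof}

\subsubsection{Application to project scheduling}

We take the start-finish model of \cite{K15} with $N\geq2$ activities, and suppose that the initiation times $y_{1},\ldots,y_{N}$ must be fixed before it is known which of two scenarios will occur. In scenario $l$, activity $i$ cannot be completed until the time $a_{ij}^{(l)}$ has passed since the initiation of activity $j$. The durations $a_{ii}^{(l)}$ are finite. If completion is never delayed, the maximum flow time in this scenario is
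$$
\max_{1\leq i,j\leq N}(a_{ij}^{(l)}+y_{j}-y_{i}).
$$
We may set $y_{N}=0$, and then the minimization of both flow times is an admissible problem \eqref{P-many} over $\mathbb{R}_{\max,+}$. Theorem~\ref{T-main} takes the following form.

\begin{corollary}
The Pareto frontiers of projects with $N$ activities are exactly the single points and the bounded convex polygonal lines whose segments have slopes $-a/b$, where $a$ and $b$ are positive integers with $a+b\leq N$.
\end{corollary}

For instance, ten activities allow $31$ rates of exchange between the two flow times. Any selection of these rates can occur in one project, each over a segment of arbitrarily prescribed length.

\subsubsection{Numerical example}

Let $N=3$, and let $\Gamma$ be the polygonal line through the points $(0,4)$, $(1,2)$, $(2,1)$ and $(4,0)$. We have $K=4$ and
$$
(s_{1},s_{2},s_{3},s_{4})=(-4,-1,1,4),
\qquad
(\omega_{1},\omega_{2},\omega_{3})=(1/3,1/2,2/3).
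$$
At these three exponents, the vector $(\xi_{1},\xi_{2},\xi_{3})$ takes the values
$$
(1,4/3,5/3),\qquad(1,3/2,2),\qquad(4/3,5/3,2).
$$
The vectors $\bm{y}(s_{1}),\ldots,\bm{y}(s_{4})$ are then $(0,0,0)^{T}$, $(3,4,5)^{T}$, $(5,7,9)^{T}$ and $(9,12,15)^{T}$. Formula \eqref{E-matrices} gives
$$
\widehat{\bm{A}}_{1}=\left(\begin{array}{rrr}0&0&-2\\0&0&0\\0&0&0\end{array}\right),
\qquad
\widehat{\bm{A}}_{2}=\left(\begin{array}{rrr}0&-3&-6\\3&0&-3\\4&3&0\end{array}\right).
$$

To check the result, note that the loops give $\theta_{1},\theta_{2}\geq0$. The cycles $1\to2\to3\to1$, $1\to2\to1$ and $1\to3\to2\to1$, with labels $(1,1,2)$, $(1,2)$ and $(1,2,2)$, give
$$
2\theta_{1}+\theta_{2}\geq4,
\qquad
\theta_{1}+\theta_{2}\geq3,
\qquad
\theta_{1}+2\theta_{2}\geq4.
$$
On the other hand, for $\bm{x}=(-2\tau,-\tau)^{T}$ with $0\leq\tau\leq3$, the values
$$
f_{1}(\bm{x})=\max(\tau,2\tau-2),
\qquad
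f_{2}(\bm{x})=\max(3-\tau,4-2\tau)
$$
run through the whole of $\Gamma$.

\subsection{Problem with any number of criteria}

From now on, we work in $\mathbb{R}_{\max,+}$. The set \eqref{E-U} is then a full-dimensional polyhedron given by the inequalities $\bm{k}\cdot\bm{\theta}\geq t_{\bm{k}}$. A facet of $U$ lies in the frontier exactly when all elements of its inner normal are positive, and we call such facets the facets of the frontier.

We use two standard facts about a full-dimensional polyhedron given by finitely many inequalities. Every facet is defined by one of the inequalities. If exactly one inequality holds as an equality at some point of the polyhedron, then this inequality defines a facet.

As an example, consider the system
\begin{equation}
\bm{k}\cdot\bm{\theta}\geq-\|\bm{k}\|,
\qquad
\bm{k}\text{ primitive},\quad|\bm{k}|\leq d,
\label{I-ball}
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. By the Cauchy--Schwarz inequality, the point $-\bm{k}/\|\bm{k}\|$ satisfies the system, with equality for $\bm{k}$ alone. Each inequality in \eqref{I-ball} thus defines a facet, and this remains true after small changes of the right-hand sides.

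\subsubsection{Largest size of frontier}

Let $M_{r}(n)$ be the largest number of facets in the Pareto frontier of an admissible problem with $r$ criteria and $n$ unknowns. Define
$$
L_{r}(N)=\sum_{\substack{a,b\geq1,\ a+b\leq N\\\gcd(a,b)=1}}\binom{a-1}{r-2}.
$$

\begin{theorem}
\label{T-size}
For all $n\geq1$ and $r\geq2$, we have
$$
\frac{1}{4}\binom{n+1}{r}\leq L_{r}(n+1)\leq M_{r}(n)\leq\binom{n+1}{r}.
$$
For fixed $r$, the ratio $L_{r}(N)/\binom{N}{r}$ tends to $6/\pi^{2}$ as $N\to\infty$. Moreover,
$$
M_{2}(n)=\varphi(2)+\cdots+\varphi(n+1).
$$
\end{theorem}
\begin{proof}
By Lemma~\ref{L-direct}, each facet of a frontier has a positive primitive normal $\bm{k}$ with $|\bm{k}|\leq N$. Distinct facets have distinct normals, and there are $\binom{N}{r}$ positive integer vectors with $|\bm{k}|\leq N$. This gives the upper bound. For $r=2$, the number of primitive vectors among them is $L_{2}(N)=\varphi(2)+\cdots+\varphi(N)$. The exact formula will thus follow from the inequality $M_{r}(n)\geq L_{r}(N)$, which we prove next.

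By Theorem~\ref{T-main}, there are matrices $\bm{P}$ and $\bm{Q}$ of order $N$, with finite entries, whose attainable set is given by \eqref{I-ball} with two criteria and $d=N$. Define the slack of a cycle $\gamma$ at a point $\bm{\theta}$ as
$$
\bigl(\bm{k}(\gamma)\cdot\bm{\theta}-w(\gamma)\bigr)/|\bm{k}(\gamma)|.
$$
Take coprime $a,b\geq1$ with $a+b\leq N$. The point $-(a,b)/\|(a,b)\|$ lies in the relative interior of an edge with normal $(a,b)$. Hence the least slack at this point is zero, and only cycles of type proportional to $(a,b)$ have the least slack.

Perturb the entries of $\bm{P}$ and $\bm{Q}$ to make them linearly independent over the rationals. If the perturbation is small, then, for every pair $(a,b)$, the least slack at the above point still belongs only to cycles of type proportional to $(a,b)$. Distinct cycles now have distinct mean weights, and so exactly one cycle $\gamma$ has the least slack. Its type is $(ma,mb)$ for some integer $m\geq1$. Adding a constant to both coordinates changes all slacks by this constant. We thus obtain a point $(\alpha,\beta)$, depending on $(a,b)$, at which $\gamma$ has zero slack and every other cycle has positive slack.

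We now split the first criterion into $r-1$ criteria. Assign distinct integers $\nu_{ij}$ to the pairs $(i,j)$, take $\varepsilon>0$, and consider the unconstrained problem with
$$
(\widehat{\bm{A}}_{l})_{ij}=(\bm{P})_{ij}+\varepsilon l\nu_{ij},
\quad l=1,\ldots,r-1,
\qquad
\widehat{\bm{A}}_{r}=\bm{Q}.
$$
Every cycle of this problem projects onto a cycle of $\bm{P},\bm{Q}$ when the labels below $r$ are replaced by $1$ and the label $r$ by $2$.

Fix $(a,b)$ and positive integers $k_{1},\ldots,k_{r-1}$ with sum $ma$. Sort the arcs of $\gamma$ with label $1$ by increasing $\nu_{ij}$, and cut the list into consecutive blocks of sizes $k_{1},\ldots,k_{r-1}$. Let $\tau_{l}$ exceed the largest $\nu_{ij}$ in block $l$ by $1/2$, and put
$$
\theta_{l}=\alpha+\varepsilon(\tau_{1}+\cdots+\tau_{l-1}),
\qquad l=1,\ldots,r-1.
$$
For $l<r-1$, the passage from $l$ to $l+1$ changes $(\widehat{\bm{A}}_{l})_{ij}-\theta_{l}$ by $\varepsilon(\nu_{ij}-\tau_{l})$. For each arc in the list, this quantity therefore has a unique maximum over $l<r$, at the number of the block containing the arc. It follows that, among the cycles projecting onto $\gamma$, exactly one has the least slack, whatever the value of $\theta_{r}$. Its type is $(k_{1},\ldots,k_{r-1},mb)$.

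Since $b\geq1$, we can choose $\theta_{r}=\beta+O(\varepsilon)$ to make this slack zero. The cycles that do not project onto $\gamma$ keep positive slack if $\varepsilon$ is small. Exactly one inequality \eqref{I-cycle} then holds as an equality at $\bm{\theta}$, and we obtain a facet of the frontier with normal $(k_{1},\ldots,k_{r-1},mb)$.

There are finitely many choices of $(a,b)$ and $k_{1},\ldots,k_{r-1}$, so one $\varepsilon$ serves for all of them. Normals arising from different pairs have different ratios $k_{r}/|\bm{k}|$. Those arising from one pair are distinct and have the same sum, and there are $\binom{ma-1}{r-2}\geq\binom{a-1}{r-2}$ of them. No two of the normals are proportional, and hence $M_{r}(n)\geq L_{r}(N)$.

It remains to estimate $L_{r}(N)$, where we may assume $N\geq r$. Give each pair of positive integers $(a,b)$ with $a+b\leq N$ the mass $\binom{a-1}{r-2}$. The total mass is $\binom{N}{r}$. Let $\pi_{m}$ be the share carried by the pairs in which both elements are divisible by $m$. With each such pair, associate the $m(m+1)/2$ pairs
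$$
(a+i,b-j),
\qquad
0\leq i\leq j<m.
$$
They lie in the same range and have no smaller mass. Each of them determines $(a,b)$, by rounding the first element down and the second up to a multiple of $m$. Consequently, $\pi_{m}\leq2/(m(m+1))$. Summing over primes, we see that the pairs that are not coprime carry a share of at most
$$
\frac13+\frac16+\sum_{m=5,7,9,\ldots}\left(\frac{1}{m-1}-\frac{1}{m+1}\right)=\frac34,
$$
which proves the leftmost inequality.

Finally, for fixed $r$ and $m$, comparison with Riemann sums of $a^{r-2}$ over the triangle gives $\pi_{m}\to m^{-2}$ as $N\to\infty$. The bound on $\pi_{m}$ allows us to pass to the limit in the inclusion--exclusion formula. The share of coprime pairs thus tends to $\prod_{p\text{ prime}}(1-p^{-2})=6/\pi^{2}$.
\end{proof}

For $r\geq3$, we do not know the exact value of $M_{r}(n)$ in general.

\subsubsection{Solution to inverse problem}

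Let $n_{r}(d)$ be the least $n$ such that every frontier of degree at most $d$ in $\mathbb{R}^{r}$ is the Pareto frontier of an admissible problem with at most $n$ unknowns. Theorem~\ref{T-main} gives $n_{2}(d)=d-1$ for $d\geq2$. The next result shows that its analogue fails for every $r\geq3$ once the degree is large, and finds the correct order of growth.

\begin{theorem}
\label{T-many}
For all $d\geq r\geq3$, we have
$$
\left(\frac{1}{4r}\binom{d}{r}\right)^{1/2}-1
\leq n_{r}(d)\leq6(4d)^{r/2}.
$$
In particular, $n_{r}(d)=\Theta(d^{r/2})$ for fixed $r$.
\end{theorem}
\begin{proof}
To obtain the lower bound, perturb the right-hand sides of \eqref{I-ball} to numbers $t_{\bm{k}}$ that are linearly independent over the rationals, so that each inequality still defines a facet. Every positive vector $\bm{k}$ with $\gcd(k_{1}+\cdots+k_{r-1},k_{r})=1$ is primitive. The number of inequalities is therefore at least $L_{r}(d)\geq\frac14\binom{d}{r}$.

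Suppose that a problem with $n$ unknowns has the resulting frontier, and hence has this polyhedron as its attainable set. By Lemma~\ref{L-direct}, each facet is defined by a cycle, and so each $t_{\bm{k}}$ is a rational multiple of the weight of a cycle. All $t_{\bm{k}}$ then lie in the rational span of the finite entries of $\bm{C}_{1},\ldots,\bm{C}_{r}$. This gives $r(n+1)^{2}\geq\frac14\binom{d}{r}$.

For the upper bound, we split the exponents by digits, following the idea of \cite{BDDHP}. Choose an integer $m$ with $d\leq4^{m}<4d$. Let $V$ be the set of vectors in $\{0,\ldots,4^{m}-1\}^{r}$ whose elements have only the digits $0$ and $1$ in base $4$. Every vector in $\{0,\ldots,4^{m}-1\}^{r}$ can be written as $\bm{v}+2\bm{v}'$ with $\bm{v},\bm{v}'\in V$.

We construct a tree with root $\bm{0}$. For each nonzero $\bm{v}\in V$, let $j$ be the lowest position at which some element $v_{l}$ has the digit $1$, and fix one such $l$. Join $\bm{v}-4^{j}\bm{e}_{l}\in V$ to $\bm{v}$ by a directed path of $4^{j}$ arcs, with new intermediate nodes. Give these arcs label $l$ and weight $0$. The path from the root to $\bm{v}$ then has type $\bm{v}$. At most $2^{r(m-j)}$ vectors have a given value of $j$. Since $r\geq3$, the number of nodes other than the root is at most
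$$
\sum_{j=0}^{m-1}2^{r(m-j)}4^{j}\leq2\cdot2^{rm}.
$$

Take a second copy of the tree, double the length of all paths, and direct the arcs towards the root. In this copy, the path from $\bm{v}'$ to the root has type $2\bm{v}'$. After the two roots are identified, there are at most $6\cdot2^{rm}\leq6(4d)^{r/2}$ other nodes.

Now let $U$ be given by \eqref{E-U}. For each $\bm{k}$ with finite $t_{\bm{k}}$, choose $l$ with $k_{l}\geq1$ and write $\bm{k}-\bm{e}_{l}=\bm{v}+2\bm{v}'$. Add an arc with label $l$ and weight $t_{\bm{k}}$ from $\bm{v}$ in the first tree to $\bm{v}'$ in the second. This arc determines $\bm{k}$ and belongs to neither tree. All remaining arcs receive the weight $-\infty$.

Every cycle of finite weight passes through the root and contains exactly one added arc. The cycle through the arc added for $\bm{k}$ is unique, and has type $\bm{k}$ and weight $t_{\bm{k}}$. The loops at the root with weights $t_{\bm{e}_{l}}$ make the corresponding unconstrained problem admissible, and by Lemma~\ref{L-direct} its attainable set is $U$. The number of its unknowns is the number of nodes other than the root, which gives the upper bound.
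\end{proof}

\begin{thebibliography}{99}

\bibitem{BDDHP}
A.~Boralevi, J.~van Doornmalen, J.~Draisma, M.~E. Hochstenbach, and B.~Plestenjak.
Uniform determinantal representations.
{\em SIAM J. Appl. Algebra Geom.}, 1:415--441, 2017.

\bibitem{Butkovic}
P.~Butkovi\v{c}.
{\em Max-linear Systems: Theory and Algorithms}.
Springer, London, 2010.

\bibitem{CG}
R.~A. Cuninghame-Green.
Describing industrial processes with interference and approximating their steady-state behaviour.
{\em Oper. Res. Quart.}, 13(1):95--100, 1962.

\bibitem{ES}
G.~M. Engel and H.~Schneider.
Diagonal similarity and equivalence for matrices over groups with 0.
{\em Czechoslovak Math. J.}, 25(3):389--403, 1975.

\bibitem{HAM}
I.~Hassan, A.~Aminu, and L.~Muhammad.
Tropical bi-objective pseudolinear optimization as parametric mean-payoff games.
arXiv:2607.15481, 2026.

\bibitem{HV}
J.~W. Helton and V.~Vinnikov.
Linear matrix inequality representation of sets.
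{\em Comm. Pure Appl. Math.}, 60(5):654--674, 2007.

\bibitem{KO}
R.~Kenyon and A.~Okounkov.
Planar dimers and Harnack curves.
{\em Duke Math. J.}, 131(3):499--524, 2006.

\bibitem{K15}
N.~Krivulin.
Extremal properties of tropical eigenvalues and solutions to tropical optimization problems.
{\em Linear Algebra Appl.}, 468:211--232, 2015. arXiv:1311.0442.

\bibitem{K15b}
N.~Krivulin.
A multidimensional tropical optimization problem with a non-linear objective function and linear constraints.
{\em Optimization}, 64(5):1107--1129, 2015. arXiv:1303.0542.

\bibitem{K17}
N.~Krivulin.
Direct solution to constrained tropical optimization problems with application to project scheduling.
{\em Comput. Manag. Sci.}, 14:91--113, 2017. arXiv:1501.07591.

\bibitem{K20a}
N.~Krivulin.
Using tropical optimization techniques in bi-criteria decision problems.
{\em Comput. Manag. Sci.}, 17:79--104, 2020. arXiv:1810.08662.

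\bibitem{K20b}
N.~Krivulin.
Tropical optimization technique in bi-objective project scheduling under temporal constraints.
{\em Comput. Manag. Sci.}, 17:437--464, 2020. arXiv:1907.09028.

\bibitem{K21}
N.~Krivulin.
Algebraic solution to constrained bi-criteria decision problem of rating alternatives through pairwise comparisons.
{\em Mathematics}, 9(4):303, 2021. arXiv:1911.09700.

\bibitem{K22}
N.~Krivulin.
Algebraic solution to box-constrained bi-criteria problem of rating alternatives through pairwise comparisons.
{\em Kybernetika}, 58(5):665--690, 2022. arXiv:2301.09208.

\bibitem{PSW}
J.~Parsons, S.~Sergeev, and H.~Wang.
Tropical pseudolinear and pseudoquadratic optimization as parametric mean-payoff games.
arXiv:2009.12930, 2020.

\bibitem{Sergeev}
S.~Sergeev.
On the problem $Ax=\lambda Bx$ in max algebra: every system of intervals is a spectrum.
arXiv:1001.4051, 2010.

\bibitem{Sos}
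V.~T. S\'os.
On the distribution mod 1 of the sequence $n\alpha$.
{\em Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math.}, 1:127--134, 1958.

\bibitem{Vorobjev}
N.~N. Vorob'ev.
The extremal matrix algebra.
{\em Soviet Math. Dokl.}, 4(5):1220--1223, 1963.

\end{thebibliography}

\end{document}
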